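# A Sharp Threshold for the Optimality of NIC Model Averaging in Smooth Nonlinear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Liu, Yao, and Zhao (2022) proved that the nonlinear information criterion (NIC) gives asymptotically optimal model averaging weights when the oracle loss $\xi_n$ is of larger order than $n^{-1/2}$ times a factor that grows with the number and size of the models. We find the exact worst-case threshold for smooth, locally nonsingular, consistently estimated models with balanced leverage. The errors are independent and homoscedastic with $q\ge4$ moments, and there are $S=o(n)$ models with at most $K\le n^a$ parameters each, where $a<1-1/q$. With known variance, NIC is asymptotically optimal if $n\xi_n$ dominates $\Psi_n=S+(K/n)^2\min(n,SK)$. Fixed-design examples show that this condition cannot be weakened. Thus dimension does not affect the threshold up to $K=n^{2/3}$, while beyond that point curvature and skewness can raise it. We also bound the effect of estimating the variance.

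**Keywords:** Asymptotic optimality; Diverging dimension; Model averaging; Nonlinear regression model; Stein's identity

## 1. Introduction

Model averaging replaces the choice of one model by a weighted combination of several. Since Hansen (2007), the usual justification of a frequentist weighting rule has been asymptotic optimality: the loss of the estimated combination, divided by the smallest loss $\xi_n$ of any combination, tends to one. Such a result requires $\xi_n$ not to be too small, and its usefulness depends on how small $\xi_n$ may be.

For linear candidates this question is well understood. Zhang (2021) and Peng (2025) relaxed the early conditions for Mallows model averaging. Peng (2026) showed that for $S$ affine estimators with bounded operator norms and sub-Gaussian errors, the excess loss is $O_p(S/n)$, whatever their dimensions.

Less is known for nonlinear candidates. Feng, Liu, Yao, and Zhao (2022), henceforth FLYZ, introduced the nonlinear information criterion (NIC) for averaging nonlinear least squares fits. If the models have at most $K$ parameters, estimated at the usual rate $(K/n)^{1/2}$, their optimality theorem requires
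$$n\xi_n\gg n^{1/2}(K^{3/2}+S^{1/2}).$$
This forces $K=o(n^{1/3})$ and $\xi_n\gg n^{-1/2}$. It therefore excludes the case in which squared bias and variance are of the same order, which is the case a penalty is designed for.

This article makes three contributions.

1. Under the assumptions of FLYZ, we square their bound on the excess loss, apart from a term equal to the size of the penalty (Theorem 1).
2. Our main result (Theorem 2) concerns smooth, locally nonsingular, consistently estimated models with balanced leverage, and homoscedastic errors with $q\ge4$ moments. For $S=o(n)$ and $K\le n^a$ with $a<1-1/q$, NIC with known variance is asymptotically optimal as soon as
$$n\xi_n\gg\Psi_n:=S+(K/n)^2\min(n,SK).$$
In particular, $n\xi_n\gg S$ suffices when $K\le n^{2/3}$. Theorem 4 covers an estimated variance.
3. Both terms of $\Psi_n$ are necessary in this class (Theorem 3). The second term shows that the dimension-free theory for affine estimators does not carry over to nonlinear least squares.

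Several other works are related. Conditions that keep the oracle loss or risk above $n^{-1/2}$ also appear in Zhang et al. (2016) and Zhang and Liu (2023). Yu, Zhang, and Liang (2025), Zou et al. (2025), and Yu, Li, and Zhang (2026) study other criteria for general losses, single-index models, and Lasso-type estimators. We know of no earlier sharp threshold for NIC. The NIC penalty is the divergence of the fit, as computed by Hansen and Sokol (2014), so NIC is a version of Stein's unbiased risk estimate. Bellec and Zhang (2021) bound the variance of that estimate under Gaussian errors, and Lemma 3 below uses a discrete analogue of their second-order Stein formula. Fathi et al. (2022) study its bias under non-Gaussian errors. A dimension boundary near $n^{2/3}$ is familiar from the distribution theory of M-estimators (Portnoy 1985; Mammen 1989).

Section 2 describes the estimator and the criterion. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

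## 2. Nonlinear Model Averaging

### 2.1. The Setup

We observe $y_t=\mu(X_t)+\varepsilon_t$ for $t=1,\dots,n$, and write $\mathbf X_n=(X_1,\dots,X_n)$. The design may be fixed or random. The mean and the candidate models may change with $n$.

**Assumption 1.** Given $\mathbf X_n$, the errors are independent, with mean zero and a fixed common variance $\sigma^2>0$.

Candidate $s\le S$ is a function $f_s(X,\theta)$, twice differentiable in $\theta$ on a compact convex set $\Theta_s\subset\mathbb R^{K_s}$. Its nonlinear least squares estimator $\widehat\theta_s$ minimizes $\sum_t\{y_t-f_s(X_t,\theta)\}^2$ over $\Theta_s$. Let $K\ge1$ be an upper bound on all $K_s$. We allow $K_s=0$, meaning a fully specified function; conditions on parameters are then vacuous.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semidefinite order.

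### 2.2. The NMA Estimator

Let $y,\mu,\varepsilon\in\mathbb R^n$ collect the responses, means, and errors, and let $\widehat\mu_s=(f_s(X_t,\widehat\theta_s))_{t\le n}$. For $W$ in the simplex $\mathscr H_S=\{W\in[0,1]^S:\sum_s w_s=1\}$, the nonlinear model averaging (NMA) estimator, its loss, and the oracle loss are
$$\widehat\mu(W)=\sum_s w_s\widehat\mu_s,\qquad L_n(W)=n^{-1}\|\widehat\mu(W)-\mu\|^2,\qquad \xi_n=\inf_{W\in\mathscr H_S}L_n(W).$$

### 2.3. Weight-Choosing Criterion

Let $\beta_{s,t}(\theta)$ be the gradient of $f_s(X_t,\theta)$, and let $\Lambda_s(\theta)$ be the Hessian of $\frac12\sum_t\{y_t-f_s(X_t,\theta)\}^2$. The criterion of FLYZ is
$$\mathrm{NIC}(W)=n^{-1}\|y-\widehat\mu(W)\|^2+2\widehat\sigma_n^2\sum_s w_s\pi_{s,n},\qquad
\pi_{s,n}=n^{-1}\sum_t\beta_{s,t}^T(\widehat\theta_s)\Lambda_s^+(\widehat\theta_s)\beta_{s,t}(\widehat\theta_s),$$
where $\widehat\sigma_n^2$ estimates $\sigma^2$ and $\pi_{s,n}=0$ if $K_s=0$. Let $\widetilde W_n$ be any minimizer over $\mathscr H_S$. We write $\mathrm{NIC}^*$ and $\widehat W_n$ when $\widehat\sigma_n^2=\sigma^2$.

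## 3. Properties of NIC

We begin with an improvement that needs only second moments. Its hypotheses are taken from Assumptions 1, 2, and 6 of FLYZ.

**Theorem 1.** *Suppose that Assumption 1 holds and the pairs $(X_t,y_t)$ are iid from a fixed distribution. Suppose also that*

1. *$\|\partial f_s(X,\theta)/\partial\theta\|\le K_sM(X)$ on $\Theta_s$ for all $s$, with $EM^2(X)<\infty$;*
2. *$\max_s\|\widehat\theta_s-\theta_{s,0}\|=O_p(n^{\alpha_n-1/2})$ for nonrandom $\theta_{s,0}\in\Theta_s$ and $\alpha_n\ge0$;*
3. *$\widehat\sigma_n^2=O_p(1)$.*

*Then, with $d_n=(Kn^{\alpha_n}+S^{1/2})n^{-1/2}$,*
$$L_n(\widetilde W_n)-\xi_n=O_p\big(d_n^2+\max_s|\pi_{s,n}|\big).$$

Theorems 4 and 6 of FLYZ give $O_p(d_n)$, under conditions that imply $d_n\to0$ and $\max_s|\pi_{s,n}|=O_p(n^{-1/2})$. In the fixed-$S$ setting of their Theorem 3, the estimators are root-$n$ consistent, $\pi_{s,n}=O_p(n^{-1})$, and $\xi_n$ has a positive limit. Their loss ratio $1+O_p(n^{-1/2})$ then improves to $1+O_p(n^{-1})$.

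Theorem 1 treats the penalty as an error term, so it cannot reach oracle losses of order $K/n$. To go further we use three more assumptions. The constants $c_0,C_0>0$ do not depend on $n$ or $s$.

**Assumption 2.** For some $q\ge4$, $E(|\varepsilon_t|^q\mid\mathbf X_n)\le C_0$ for all $t$. Moreover, $S=o(n)$ and $K\le n^a$ for some $a<1-1/q$.

Define $Q_s(\theta)=\frac12\sum_t\{\mu(X_t)-f_s(X_t,\theta)\}^2$.

**Assumption 3.** With probability tending to one, $\mathbf X_n$ has the following properties for every $s$. There is a closed ball $\mathcal B_s\subset\Theta_s$ of radius $r_s\ge(K_s/n)^{1/2}\log n$, centered at a stationary point $\theta_s^*$ of $Q_s$, on which $f_s(X_t,\cdot)$ is three times continuously differentiable. There are positive semidefinite matrices $M_{s,t}$ such that, with $|u|_t=(u^TM_{s,t}u)^{1/2}$:

1. $n^{-1}\sum_tM_{s,t}\preceq C_0I$, and $\operatorname{tr}M_{s,t}\le C_0K_s$ for all $t$;
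2. on $\mathcal B_s$, $|\nabla^jf_s(X_t,\theta)[u_1,\dots,u_j]|\le C_0\prod_i|u_i|_t$ for $j=1,2,3$;
3. on $\mathcal B_s$, $|\nabla^jQ_s(\theta)[u_1,\dots,u_j]|\le C_0\sum_t\prod_i|u_i|_t$ for $j=2,3$;
4. on $\mathcal B_s$, $n^{-1}\sum_t\beta_{s,t}(\theta)\beta_{s,t}^T(\theta)\succeq c_0I$.

The balls and the matrices may depend on $\mathbf X_n$.

**Assumption 4.** With probability tending to one, for all $s$, $\widehat\theta_s\in\mathcal B_s$ and $n^{-1}\Lambda_s(\theta)\succeq c_0I$ on $\mathcal B_s$.

Assumption 3 replaces the scalar envelope of FLYZ by a matrix envelope. Part 1 says that leverage is balanced across observations. Part 3 follows from part 2 when $\mu-f_s$ is bounded, and it always holds for linear models that satisfy part 2. No candidate needs to be nearly correct, and the models need not be nested. When the radii are fixed, the first part of Assumption 4 asks only for uniform consistency, without a rate. The second part can be deduced from a condition on $Q_s$.

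**Proposition 1.** *Suppose that Assumptions 1–3 hold and that, with probability tending to one, $n^{-1}\nabla^2Q_s\succeq2c_0I$ on $\mathcal B_s$ for all $s$. Then the Hessian bound in Assumption 4 holds in either of two cases:*

*(a) $\max_sK_sr_s^2\to_p0$.*

*(b) $\max_sr_s\le C_0$, and there is a function $\omega$ with $\omega(x)\to0$ as $x\to0$ such that, for each fixed $x>0$, with probability tending to one,*
$$\max_s\max_{|I|\le xn}\Big\|n^{-1}\sum_{t\in I}M_{s,t}\Big\|\le\omega(x).$$

For example, consider single-index models $G_s(x_{s,t}^T\theta)$ in which $\mu$, $G_s$, and the first three derivatives of $G_s$ are uniformly bounded. Let the vectors $x_{s,t}$ be iid over $t$ and uniformly sub-Gaussian, with bounded coordinates. Then $M_{s,t}=x_{s,t}x_{s,t}^T$ satisfies parts 1–3 of Assumption 3, and the usual net argument gives the bound in (b) with $\omega(x)=Cx\log(e/x)$. What remains are the nonsingularity and consistency conditions.

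We now state the main result. Put
$$D_n=\min(n,SK),\qquad \Psi_n=S+(K/n)^2D_n .$$

**Theorem 2.** *If Assumptions 1–4 hold, then*
$$L_n^{1/2}(\widehat W_n)\le\xi_n^{1/2}+O_p\{(\Psi_n/n)^{1/2}\}.\tag{1}$$
*In particular, if $n\xi_n/\Psi_n\to_p\infty$, then*
$$\frac{L_n(\widehat W_n)}{\inf_{W\in\mathscr H_S}L_n(W)}=1+O_p\Big\{\Big(\frac{\Psi_n}{n\xi_n}\Big)^{1/2}\Big\}.\tag{2}$$

**Remark 1.** We always have $\Psi_n\le S+K^2/n$, and $\Psi_n\le2S$ if $K\le n^{2/3}$. Hence, for bounded $\xi_n$, the rate in (2) is at most of the order $n^{1/2}$ times smaller in its dependence on $K$ than the rate $d_n/\xi_n$ of FLYZ, and it is never of larger order. As an example, with $S=O(\log n)$ and $K\le n^{2/3}$, it suffices that $n\xi_n/\log n\to_p\infty$. This includes all polynomial nonparametric rates.

**Remark 2.** Assumptions 2–4 ask for more moments and more uniformity than FLYZ do, but they allow much larger models. Also, (1) bounds the root loss, so for affine estimators with sub-Gaussian errors it does not replace the additive inequality of Peng (2026).

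The next theorem shows that the threshold is exact.

**Theorem 3.** *Fix $a<1$. Let $n$ and $K\le n^a$ be powers of two, let $2\le S=o(n)$, and let $\lambda_n>0$ be arbitrary. There exist fixed designs, means, bounded iid errors with $\sigma^2=1$, and $S$ candidates with $K_s\le K$ that satisfy Assumptions 1–4, such that $\xi_n=\lambda_n^2$ and, for all large $n$,*
$$P\{L_n(\widehat W_n)-\xi_n\ge c\,\Psi_n/n\}\ge c .$$
*Here $c>0$ is an absolute constant. Consequently, asymptotic optimality fails in these examples unless $n\xi_n/\Psi_n\to\infty$.*

**Remark 3.** The term $S$ is the familiar price of aggregation (Tsybakov 2003). When $S>n^{1/2}$, our example for this term uses candidate functions that are not uniformly bounded, as the assumptions permit. The second term has a different source. With skewed errors, curvature can give the penalty $n\pi_{s,n}$ a bias of order $K^2/n$. This exceeds the random fluctuation $K^{1/2}$ when $K\gg n^{2/3}$. If in addition $S=o(K^2/n)$, then $\Psi_n/S\to\infty$, and the $O_p(S/n)$ bound known for affine estimators is false for NIC.

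Finally, we consider the feasible criterion. Let $\eta_n=|\widehat\sigma_n^2-\sigma^2|$.

**Theorem 4.** *Suppose that Assumptions 1–4 hold.*

1. *For any $\widehat\sigma_n^2$, Theorem 2 holds for $\widetilde W_n$ with $\Psi_n$ replaced by $\Psi_n+\min(\eta_n^2D_n,\eta_nK)$.*
2. *Let $\widehat\sigma_n^2=n^{-1}\|y-\widehat\mu_{s^*}\|^2$ for a nonrandom index $s^*$, and let $B_n=2Q_{s^*}(\theta_{s^*}^*)/n$. Then Theorem 2 holds for $\widetilde W_n$ with $\Psi_n$ replaced by $\Psi_n+\min(B_n^2D_n,B_nK)$.*

Part 2 concerns the variance estimator in Theorem 6 of FLYZ. If the approximation error $B_n$ of that model is $O_p(\xi_n)$, then $B_nK=o_p(n\xi_n)$. In that case $n\xi_n/\Psi_n\to_p\infty$ remains sufficient for optimality.

## 4. Concluding Remarks

Under Assumptions 1–4, $\Psi_n/n$ is the worst-case threshold on the oracle loss for the optimality of $\mathrm{NIC}^*$. Model dimension affects it only beyond $n^{2/3}$. Collections with more structure, such as nested models, may have a smaller threshold. Our lower bound concerns NIC, and we have not determined whether another criterion can remove the second term of $\Psi_n$. Heteroscedastic errors and models with singular Hessians are also left open.

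## Supplementary Materials

Both Theorem 1 and Theorem 2 start from the identity
$$n\,\mathrm{NIC}(W)=\|\varepsilon\|^2+nL_n(W)-2\sum_sw_s\big\{\langle\varepsilon,\widehat\mu_s-\mu\rangle-\widehat\sigma_n^2\,n\pi_{s,n}\big\}.\tag{3}$$

### A.1. Proof of Theorem 1

Let $m_s=(f_s(X_t,\theta_{s,0}))_t$ and $\delta_s=\widehat\mu_s-m_s$. Let $P_0$ be the projection onto the span of the $m_s$. Take $W$ attaining $\xi_n$ and put $v=\widehat\mu(\widetilde W_n)-\widehat\mu(W)$.

The function $n\,\mathrm{NIC}$ is $\|\widehat\mu(\cdot)\|^2$ plus an affine function, so $n\,\mathrm{NIC}(W)\ge n\,\mathrm{NIC}(\widetilde W_n)+\|v\|^2$. Write $v=v_1+v_2$, where $v_2=\sum_s(\widetilde w_s-w_s)\delta_s$ and $P_0v_1=v_1$. Then
$$\langle\varepsilon,v\rangle=\langle P_0\varepsilon,v\rangle-\langle P_0\varepsilon,v_2\rangle+\langle\varepsilon,v_2\rangle,\qquad 2\langle P_0\varepsilon,v\rangle-\|v\|^2\le\|P_0\varepsilon\|^2 .$$
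By (3),
$$n\{L_n(\widetilde W_n)-\xi_n\}\le\|P_0\varepsilon\|^2+4\|P_0\varepsilon\|\max_s\|\delta_s\|+4\max_s|\langle\varepsilon,\delta_s\rangle|+4n|\widehat\sigma_n^2|\max_s|\pi_{s,n}| .$$
Here $\|P_0\varepsilon\|^2=O_p(S)$ and $\max_s\|\delta_s\|=O_p(Kn^{\alpha_n})$.

For the third term, fix $B$ and consider the functions $\varepsilon\{f_s(X,\theta)-f_s(X,\theta_{s,0})\}$ with $s\le S$, $\theta\in\Theta_s$, and $\|\theta-\theta_{s,0}\|\le Bn^{\alpha_n-1/2}$. They are centered and have the envelope $\bar\varphi=BKn^{\alpha_n-1/2}|\varepsilon|M(X)$. By the Lipschitz bound, their $L^2$ bracketing number at scale $x\|\bar\varphi\|_{L^2}$ is at most $S(C/x)^K$ for $x\le1$.

Theorem 2.14.2 of van der Vaart and Wellner (1996) bounds the expected supremum of the empirical sums by $n^{1/2}\|\bar\varphi\|_{L^2}$ times a constant multiple of the bracketing integral. This gives $CBKn^{\alpha_n}(K+\log S)^{1/2}\le CBnd_n^2$. Since $B$ can be taken large, $\max_s|\langle\varepsilon,\delta_s\rangle|=O_p(nd_n^2)$. ∎

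### A.2. Preliminaries

We condition on a design that satisfies Assumption 3 and for which the event in Assumption 4 has conditional probability at least $3/4$. Such designs have probability tending to one, and all bounds below are uniform over them. We take $\sigma=1$, which changes only constants.

The constants $c,C>0$ depend only on those in the assumptions. An event is *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$, uniformly in $s$. Sums involving $1/K_s$ run over $K_s\ge1$. The $t$th unit vector is $\iota_t$.

Let $E_t$ denote integration over $\varepsilon_t$ alone, and let $\Delta_t=I-E_t$. Let $\varepsilon^{(t)}$ be $\varepsilon$ with $\varepsilon_t$ replaced by an independent copy. We use three published inequalities.

**(I1) Efron–Stein and its moment version** (Boucheron et al. 2005, Theorem 2). For a vector or matrix $G(\varepsilon)$, $E\|G-EG\|_F^2\le\sum_tE\|\Delta_tG\|_F^2$. For real $\phi(\varepsilon)$, put $\mathcal V(\phi)=\sum_tE[\{\phi(\varepsilon)-\phi(\varepsilon^{(t)})\}_+^2\mid\varepsilon]$. Then $\operatorname{var}\phi\le E\mathcal V(\phi)$, and
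$$\|(\phi-E\phi)_+\|_{L^p}^2\le3p\|\mathcal V(\phi)\|_{L^{p/2}}\quad\text{for }p\ge2 .$$

**(I2) Matrix Bernstein** (Tropp 2012, Theorem 1.6). Let $Y_t$ be independent centered $k_1\times k_2$ matrices with $\|Y_t\|\le R$, and let $\|\sum EY_tY_t^T\|$ and $\|\sum EY_t^TY_t\|$ be at most $v$. Then
$$P\Big(\big\|\textstyle\sum Y_t\big\|\ge x\Big)\le(k_1+k_2)\exp\{-x^2/(2v+2Rx/3)\}.$$

**(I3) Convex concentration** (Talagrand 1988). A convex $L$-Lipschitz function of independent random signs differs from its median by more than $x$ with probability at most $4e^{-x^2/(8L^2)}$.

Fix $\kappa$ with $1/q<\kappa<\min(1/3,1-a)$, and put $\tau=n^\kappa$. Then $\tau K/n$ tends to zero polynomially.

**Lemma 1.** *There are independent variables bounded by $\tau$, with mean zero, variance one, and $q$th absolute moments at most $C_0$, that coincide with $\varepsilon_1,\dots,\varepsilon_n$ with probability $1-o(1)$.*

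*Proof.* Let $\mathcal E_t$ be the union of $\{|\varepsilon_t|>\tau\}$ and an independent event of probability $C_0\tau^{-q}$. On $\mathcal E_t$, replace $\varepsilon_t$ by a variable with values $\pm E(\varepsilon_t^2\mid\mathcal E_t)^{1/2}$ and mean $E(\varepsilon_t\mid\mathcal E_t)$. The first two moments are unchanged, and the $q$th does not increase. Moreover, $E(\varepsilon_t^2\mid\mathcal E_t)^{q/2}\le C_0/P(\mathcal E_t)\le\tau^q$. Finally, $\sum_tP(\mathcal E_t)\le2C_0n\tau^{-q}\to0$. ∎

From now until the end of Section A.4, $\varepsilon$ denotes the bounded vector of Lemma 1.

Fix a model with $K_s\ge1$ and drop its index. Reparametrize it as $F(\theta)=(f_s(X_t,\theta_s^*+n^{-1/2}\theta))_t$, with Jacobian $\dot F$. Put $H_t=M_{s,t}/(C_0n)$ and $h=K_s/n$, and redefine $|u|_t^2=u^TH_tu$. Then
$$\sum_tH_t\preceq I,\qquad\operatorname{tr}H_t\le h,\qquad |u|_t^2\le h\|u\|^2 .$$
The derivative bounds of Assumption 3 hold with a constant $C$, and $cI\preceq\dot F^T\dot F\preceq CI$. The ball is centered at $0$ and has radius at least $K_s^{1/2}\log n$.

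For an error vector $e$, half the residual sum of squares equals $\ell(\theta,e)=Q(\theta)-\langle e,F(\theta)\rangle$, up to terms free of $\theta$. Let $\Lambda(\theta,e)$ be its Hessian, and let $\lambda(e)$ be the minimum of $\lambda_{\min}\{\Lambda(\theta,e)\}$ over the ball. Define $\mathcal G$ as the set of $e\in[-\tau,\tau]^n$ with
$$\Big\|\sum_t|e_t|H_t\Big\|\le2,\qquad\lambda(e)\ge\frac{c_0}2,\qquad\|\dot F(0)^Te\|\le\frac{c_0}{10}K_s^{1/2}\log n.\tag{4}$$
Let $\mathcal G^+$ be the open set on which these three inequalities hold strictly with $3$, $c_0/4$, and $c_0/5$ in place of $2$, $c_0/2$, and $c_0/10$.

Moving one coordinate within $[-\tau,\tau]$ changes the three left sides by $O(\tau h)$, $O(\tau h)$, and $O(\tau h^{1/2})=o(K_s^{1/2})$. Thus, for large $n$, **every coordinate segment through a point of $\mathcal G$ lies in $\mathcal G^+$**.

### A.3. Lemmas

**Lemma 2.** *The event $\{\varepsilon\in\mathcal G\}$ is overwhelming. For $e\in\mathcal G^+$, $\ell(\cdot,e)$ has a unique minimizer $\theta(e)$ on the ball, and it is interior. The map $g(e)=F(\theta(e))-F(0)$ is twice continuously differentiable, with $\|g\|\le CK_s^{1/2}\log n$. Its Jacobian $J=\dot F\Lambda^{-1}\dot F^T$ has exactly $K_s$ nonzero eigenvalues, all in $[c,C]$. With $\partial_t=\partial/\partial e_t$,*
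$$\|J\iota_t\|\le Ch^{1/2},\quad\|\partial_tJ\|_F\le Ch,\quad\|(\partial_tJ)\iota_t\|\le Ch^{3/2},\quad|\partial_tJ_{tt}|\le Ch^2.\tag{5}$$
*For all $a_t\ge0$ and $v\in\mathbb R^n$,*
$$\sum_ta_t(Jv)_t^2\le C\|v\|^2\Big\|\sum_ta_tH_t\Big\|.\tag{6}$$

*Proof.* The first inequality in (4) is overwhelming by (I2) with $v=h$ and $R=\tau h$. The third is overwhelming by (I2) with $v=CK_s$ and $R=C\tau h^{1/2}$.

For the second, note that $-\lambda(e)$ is the maximum of $-u^T\Lambda(\theta,e)u$ over $\theta$ and unit vectors $u$. Evaluating at a maximizer gives
$$\mathcal V(-\lambda)\le C\sum_t(1+\varepsilon_t^2)|u|_t^4\le C\tau h\Big\|\sum_t(1+|\varepsilon_t|)H_t\Big\| .$$
The last norm is at most $3$ with overwhelming probability and is always at most $1+\tau$, so all its moments are bounded. By (I1), $\operatorname{var}\lambda=o(1)$. Since $P(\lambda\ge c_0)\ge1/2$, we get $E\lambda\ge c_0-o(1)$. Then (I1) gives $P(\lambda<c_0/2)\le C_p(\tau h)^{p/2}$ for every $p\ge2$.

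Now let $e\in\mathcal G^+$. As $\nabla\ell(0,e)=-\dot F(0)^Te$, strong convexity gives
$$\|\theta(e)\|\le4\|\dot F(0)^Te\|/c_0<\tfrac45K_s^{1/2}\log n .$$
So the minimizer is interior. The implicit function theorem gives the smoothness of $g$, the formula for $J$, and $u:=\partial_t\theta=\Lambda^{-1}\nabla F_t$. We have $cI\preceq\Lambda\preceq CI$ and $\|\nabla F_t\|\le Ch^{1/2}$. This proves the eigenvalue claim, the first bound in (5), and $\|u\|\le Ch^{1/2}$. Inequality (6) follows from $|(Jv)_t|\le C|\Lambda^{-1}\dot F^Tv|_t$.

The $r$th row of $\partial_t\dot F$ is $(\nabla^2F_r)u$, whose norm is at most $Ch^{1/2}|u|_r$. Therefore
$$\|\partial_t\dot F\|_F\le Ch,\qquad\|\partial_t\nabla F_t\|\le Ch^{3/2}.$$
Next, $\partial_t\Lambda=-\nabla^2F_t+\nabla^3\ell[u,\cdot,\cdot]$. With $\omega_r=1+|e_r|$ and $G=\sum_r\omega_r|u|_rH_r$, we have $\pm\partial_t\Lambda\preceq C(H_t+G)$. Using $2|u|_r|u|_{r'}\le|u|_r^2+|u|_{r'}^2$ and $\sum_r\omega_rH_r\preceq4I$,
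$$\|G\|_F^2\le\sum_r\omega_r|u|_r^2\operatorname{tr}\Big(H_r\sum_{r'}\omega_{r'}H_{r'}\Big)\le16h\|u\|^2\le Ch^2 .$$
For symmetric matrices, $\pm X\preceq Y$ implies $\|X\|_F\le\|Y\|_F$, because $\operatorname{tr}\{(Y-X)(Y+X)\}\ge0$. Hence $\|\partial_t\Lambda\|_F\le Ch$. The remaining bounds in (5) follow by the product rule applied to $\dot F\Lambda^{-1}\dot F^T$, $\dot F\Lambda^{-1}\nabla F_t$, and $\nabla F_t^T\Lambda^{-1}\nabla F_t$. ∎

Set $g=0$ and $J=0$ outside $\mathcal G^+$. Define
$$A=EJ,\qquad b=F(0)+Eg-\mu,\qquad\rho=g-Eg-A\varepsilon .$$
The quantities $g$, $J$, and $\rho$ are bounded by a power of $n$. The complement of $\mathcal G$ therefore contributes $O(n^{-p})$, for every $p$, to each moment below.

**Lemma 3.**

1. *$A$ is positive semidefinite, $\|A\|\le C$, $cK_s\le\|A\|_F^2\le CK_s$, and $E\|\rho\|^2\le CK_s^2/n$.*
2. *There is a variable $\zeta$ with $E\zeta^2\le CK_s$ such that, on $\mathcal G$,*
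$$|\langle\varepsilon,g-Eg\rangle-\operatorname{tr}J-\zeta|\le Ch^2\sum_t(1+|\varepsilon_t|^3).$$
3. *$\max_s(\|\rho_s\|-E\|\rho_s\|)_+^2=o_p(n^{1/3}+K^2/n)$.*

*Proof.* Integrating (5) along coordinate segments gives
$$\sum_tE\|\Delta_tg\|^2\le CK_s,\qquad\sum_tE\|\Delta_tJ\|_F^2\le ChK_s.\tag{7}$$
Taylor expansion at $e_t=0$ along the same segments gives, on $\mathcal G$,
$$\begin{aligned}
\Delta_tg&=\varepsilon_t(E_tJ)\iota_t+O\{h^{3/2}(1+\varepsilon_t^2)\},\\
\Delta_tg_t&=\varepsilon_tE_tJ_{tt}+O\{h^2(1+\varepsilon_t^2)\},\\
J_{tt}&=E_tJ_{tt}+O\{h^2(1+|\varepsilon_t|)\}.
\end{aligned}\tag{8}$$

*Part 1.* By (I1) and (7), $E\|J-A\|_F^2\le ChK_s$. Since $\|A\|_F^2=E\|J\|_F^2-E\|J-A\|_F^2$ and $h\to0$, the claims about $A$ follow. We have $E\rho=0$, and $\varepsilon_t$ is independent of $E_tJ$. By (I1), the first line of (8), and Jensen's inequality,
$$E\|\rho\|^2\le2E\|J-A\|_F^2+Cnh^3\le CK_s^2/n .$$

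*Part 2.* Put
$$\zeta=\sum_t\varepsilon_tE_t(g_t-Eg_t)+\sum_t(\varepsilon_t^2-1)E_tJ_{tt}.$$
The stated approximation follows from the last two lines of (8).

To bound $E\zeta^2$, let $\chi_t$ be a centered function of $\varepsilon_t$ with bounded variance. Let $a_t=E_tG_t$ for a random vector $G$. For $r\ne t$, integrating over $\varepsilon_r$ and then over $\varepsilon_t$ shows that
$$E(\chi_ta_t\chi_ra_r)=E\{\chi_t(\Delta_ra_t)\,\chi_r(\Delta_ta_r)\}.$$
Since $\chi_t$ is independent of $\Delta_ra_t$, the inequality $2xy\le x^2+y^2$ and Jensen's inequality give
$$E\Big(\sum_t\chi_ta_t\Big)^2\le C\Big(E\|G\|^2+\sum_rE\|\Delta_rG\|^2\Big).$$
Apply this with $G=g-Eg$ and with $G=(J_{tt})_t$. In both cases the right side is at most $CK_s$, by (7), (I1), and $\|J\|_F^2\le CK_s$.

*Part 3.* Choose a unit vector $v$ with $\langle v,\rho\rangle=\|\rho\|$. Then $\|\rho(\varepsilon)\|-\|\rho(\varepsilon^{(t)})\|\le\langle v,\rho(\varepsilon)-\rho(\varepsilon^{(t)})\rangle$. By (5) and Taylor expansion at $\varepsilon$, on $\mathcal G$,
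$$\mathcal V(\|\rho\|)\le C\tau\sum_t(1+|\varepsilon_t|)\{(J-A)v\}_t^2+Ch^3\sum_t(1+\varepsilon_t^4).$$
Inequality (6) holds for $J(e)$ at every $e$, and hence for $A$ by Jensen's inequality. So the first term is at most $C\tau$.

Rosenthal's inequality and $\tau^3\le n$ give $\|\sum_t\varepsilon_t^4\|_{L^p}\le C_p(n+\tau^4)\le2C_pn\tau$. By (I1) and $S\le n$,
$$\big\|\max_s(\|\rho_s\|-E\|\rho_s\|)_+\big\|_{L^p}^2\le C_pn^{2/p}\Big(\tau+\frac{\tau K}n\cdot\frac{K^2}n\Big).$$
Since $\kappa<1/3$ and $\kappa+a<1$, a sufficiently large fixed $p$ proves the claim. ∎

Restore the index $s$. For $K_s=0$, put $b_s=\widehat\mu_s-\mu$ and let $g_s,J_s,A_s,\rho_s,\zeta_s$ be zero. For $w\in[0,\infty)^S$, write
$$A(w)=\sum_sw_sA_s,\quad b(w)=\sum_sw_sb_s,\quad V(w)=\sum_sw_s^2K_s,\quad N(w)=\|b(w)\|+V^{1/2}(w).$$
Let $\Pi$ be the projection onto the span of $b_1,\dots,b_S$.

The next lemma shows that averaging cannot cancel the noise in the linear parts of the fits. Its proof uses a small-ball bound of the type in Rudelson and Vershynin (2015) and random rounding as in Livshyts (2021).

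**Lemma 4.** *For every $\delta>0$ there is $C_\delta$ such that, with probability at least $1-\delta$,*
$$N(W)\le C_\delta\{\|b(W)+A(W)\varepsilon\|+S^{1/2}\}\quad\text{for all }W\in\mathscr H_S .$$

*Proof. Step 1.* The quadratic form $\|\Pi A_s\varepsilon\|^2$ has mean and variance at most $CS$. The squared deviations from the means thus sum to $O_p(S^2)$, so $\max_s\|\Pi A_s\varepsilon\|=O_p(S^{1/2})$. Since $\Pi b(W)=b(W)$, both $\|b(W)\|$ and $\|A(W)\varepsilon\|$ are at most $2\|b(W)+A(W)\varepsilon\|+O_p(S^{1/2})$, uniformly in $W$. It remains to bound $V^{1/2}(W)$ by $C\|A(W)\varepsilon\|+O_p(S^{1/2})$.

*Step 2.* For a fixed matrix $B$ with $\|B\|\le C$, we claim that
$$P(\|B\varepsilon\|\le c\|B\|_F)\le C\exp(-c\|B\|_F^2).\tag{9}$$
With an independent copy $\varepsilon'$, we have $P(\|B\varepsilon\|\le x)^2\le P\{\|B(\varepsilon-\varepsilon')\|\le2x\}$. Represent $\varepsilon_t-\varepsilon_t'$ as its absolute value times an independent random sign.

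The Paley–Zygmund and Markov inequalities show that each $t$ belongs to $I=\{t:1\le|\varepsilon_t-\varepsilon_t'|\le C\}$ with probability at least $c$, independently over $t$. By Chernoff's bound, $\sum_{t\in I}\|B\iota_t\|^2\ge c\|B\|_F^2$ except with probability $\exp(-c\|B\|_F^2)$.

Condition on the absolute values and on the signs outside $I$. Then $\|B(\varepsilon-\varepsilon')\|$ is a convex $C$-Lipschitz function of the remaining signs, with second moment at least $\sum_{t\in I}\|B\iota_t\|^2$. By (I3), its median is at least $c\|B\|_F-C$. A second use of (I3) proves (9).

*Step 3.* Only indices with $K_s\ge1$ matter here. Consider the vectors $w\ge0$ with $\sum_sw_s\le4$ for which all $k_s=w_sK_s^{1/2}$ are integers. Since $\operatorname{tr}(A_sA_r)\ge0$, Lemma 3 gives $\|A(w)\|_F^2\ge c\|k\|^2$ and $\|A(w)\|\le C$. For a large constant $C_\delta$,
$$\sum_{k\in\mathbb Z^S:\ \|k\|^2\ge C_\delta S}Ce^{-c\|k\|^2}\le Ce^{-cC_\delta S/2}\Big(\sum_{j\in\mathbb Z}e^{-cj^2/2}\Big)^S\le\delta/3 .$$
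By (9), outside an event of this probability, every such $w$ satisfies
$$V^{1/2}(w)\le C\|A(w)\varepsilon\|+(C_\delta S)^{1/2}.$$

*Step 4.* Fix $\varepsilon$ and $W$. Round each $w_sK_s^{1/2}$ to an adjacent integer, independently and without bias, and call the resulting weight vector $w'$. With respect to the rounding,
$$E\sum_sw_s'\le1,\qquad E\|A(w')\varepsilon-A(W)\varepsilon\|^2\le\sum_s\|A_s\varepsilon\|^2/K_s .$$
By Markov's inequality, some outcome satisfies both bounds with a factor of four. The last sum does not depend on $W$ and is $O_p(S)$. Also $|V^{1/2}(w')-V^{1/2}(W)|\le S^{1/2}$. Applying Step 3 to $w'$ completes the proof. ∎

### A.4. Proofs of Theorems 2 and 4

With probability tending to one, the original and bounded errors agree, $\varepsilon\in\mathcal G_s$ for all $s$, and $\widehat\theta_s\in\mathcal B_s$ for all $s$. On this event, each $\widehat\theta_s$ is the minimizer in Lemma 2, so
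$$\widehat\mu_s-\mu=b_s+A_s\varepsilon+\rho_s,\qquad n\pi_{s,n}=\operatorname{tr}J_s\in[cK_s,CK_s].$$
Define
$$\mathcal L(W)=\|\widehat\mu(W)-\mu\|,\quad T(W)=\sum_sw_sK_s,\quad Z(W)=\sum_sw_s\{\langle\varepsilon,\widehat\mu_s-\mu\rangle-\operatorname{tr}J_s\}.$$
Fix $\delta>0$. For large $n$, the inequalities below hold simultaneously for all $W\in\mathscr H_S$ with probability at least $1-C\delta-o(1)$. We omit the argument $W$.

We have $\|\Pi\varepsilon\|^2=O_p(S)$, $\sum_s\zeta_s^2/K_s=O_p(S)$, and $\sum_t(1+|\varepsilon_t|^3)=O_p(n)$. Lemma 3(2) and the Cauchy–Schwarz inequality give
$$|Z|\le C_\delta\{S^{1/2}N+(K/n)T\}.\tag{10}$$
Also $cT\le\sum_sw_s\operatorname{tr}J_s\le\|\varepsilon\|\mathcal L+|Z|$. Since $K/n\to0$,
$$T\le C_\delta(n^{1/2}\mathcal L+S^{1/2}N).\tag{11}$$
Lemma 4 gives a constant $C_\delta'$ such that
$$N\le C_\delta'\Big(\mathcal L+\sum_sw_s\|\rho_s\|+S^{1/2}\Big).\tag{12}$$
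We bound the nonlinear remainder in two cases, separated by a small constant $x=x(\delta)\in(0,1)$.

*Case 1: $SK\le xn$.* By Lemma 3(1), $E\sum_s\|\rho_s\|^2/K_s\le Cx$. With probability at least $1-\delta$,
$$\sum_sw_s\|\rho_s\|\le(Cx/\delta)^{1/2}V^{1/2}.$$
Choose $x$ so that this is at most $N/(2C_\delta')$. Then (12) gives $N\le2C_\delta'(\mathcal L+S^{1/2})$.

*Case 2: $SK>xn$.* Now $\Psi_n\ge x(n/K+K^2/n)\ge x\max(n^{1/3},K^2/n)$. By parts 1 and 3 of Lemma 3,
$$\sum_sw_s\|\rho_s\|\le Cn^{-1/2}T+\Psi_n^{1/2}.$$
Substituting this and (11) into (12) gives $N\le C_\delta\{\mathcal L+(S/n)^{1/2}N+\Psi_n^{1/2}\}$. The middle term can be absorbed because $S=o(n)$.

In both cases $N\le C_\delta(\mathcal L+\Psi_n^{1/2})$. Combining this with (11) and with $T\le(SK)^{1/2}N$, we obtain
$$T\le C_\delta D_n^{1/2}(\mathcal L+\Psi_n^{1/2}).\tag{13}$$
Then (10) yields
$$|Z|\le C_\delta\Psi_n^{1/2}(\mathcal L+\Psi_n^{1/2}).\tag{14}$$

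Let $W^*$ attain $\xi_n$. By (3), $\mathcal L^2-2Z$ is no larger at $\widehat W_n$ than at $W^*$. Using (14) and completing squares,
$$\{\mathcal L(\widehat W_n)-C_\delta\Psi_n^{1/2}\}^2\le\{\mathcal L(W^*)+C_\delta\Psi_n^{1/2}\}^2+4C_\delta\Psi_n .$$
This proves (1), and (2) follows by squaring. ∎

For Theorem 4(1), replacing $\sigma^2$ by $\widehat\sigma_n^2$ changes $Z$ by at most $C\eta_nT$. Bound $T$ by $K$ or by (13), according as $\eta_nK\le\eta_n^2D_n$ or not. Then (14) holds for the changed $Z$ with $\Psi_n+\min(\eta_n^2D_n,\eta_nK)$ in place of $\Psi_n$, and the last step is the same.

For part 2, the residual sum of squares of model $s^*$ at $\theta_{s^*}^*$ is
$$\|\varepsilon\|^2+2\langle\varepsilon,\mu-F(0)\rangle+nB_n=n+O_p(n^{1/2}+nB_n).$$
By strong convexity, minimization lowers it by at most $C\|\dot F(0)^T\varepsilon\|^2=O_p(K)$. Hence $\eta_n=O_p(n^{-1/2}+K/n+B_n)$. Since $(n^{-1/2}+K/n)^2D_n\le2\Psi_n$, considering whether $B_n\le n^{-1/2}+K/n$ gives
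$$\min(\eta_n^2D_n,\eta_nK)=O_p\{\Psi_n+\min(B_n^2D_n,B_nK)\}.$$
Part 1 completes the proof. ∎

### A.5. Proof of Theorem 3

Let the errors equal $2$ with probability $1/5$ and $-1/2$ with probability $4/5$. Their first three moments are $0$, $1$, and $3/2$. They are bounded, so Assumption 2 holds for sufficiently large $q$.

Put $m=n/K$, which tends to infinity. Let $S'=\min(S-1,m/2)$ and $\Psi'=KS'/m^2$, so that $\Psi_n\le S+2\Psi'$. Let $C_1\ge1$ be a large absolute constant, chosen below.

In both constructions, $\|\mu\|^2=n\lambda_n^2$, $\mu$ is orthogonal to every fit, and some combination of the fits is zero. Therefore
$$\xi_n=\lambda_n^2,\qquad n\{L_n(W)-\xi_n\}=\|\widehat\mu(W)\|^2 .$$

**Case $\Psi'\le C_1S$.** Let $z_0,\dots,z_{n-1}$ be the columns of a Hadamard matrix of order $n$. Take $\mu=\lambda_nz_0$ and $d=\lfloor S/2\rfloor$. Use the fully specified candidates $\pm\max(1,S/n^{1/2})z_j$ for $1\le j\le d$, repeating one if $S$ is odd.

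Their convex hull contains the ball of radius $2d^{1/2}$ about the origin in their span, and $\widehat\mu(\widehat W_n)$ is the projection of $\varepsilon$ onto this hull. If $P_1$ projects onto the span, then
$$\|\widehat\mu(\widehat W_n)\|^2\ge\min(\|P_1\varepsilon\|^2,4d).$$
We have $E\|P_1\varepsilon\|^2=d$ and $E\|P_1\varepsilon\|^4\le Cd^2$. By the Paley–Zygmund inequality, the right side is at least $d/2\ge c\Psi_n$ with probability at least $c$.

**Case $\Psi'>C_1S$.** Here $K/m^2>C_1$ and $\Psi_n\le3\Psi'$.

*Construction.* Split the sample into $K$ blocks of size $m$. Let $z_0=\mathbf 1,z_1,\dots,z_{m-1}$ be the columns of a Hadamard matrix of order $m$. On each block, the mean is $\lambda_nz_{m-1}$. For $s\le S'$, model $s$ has the following values on block $k$:
$$\vartheta_kz_s+\psi(\vartheta_k)\mathbf 1,\qquad\psi(\vartheta)=\tfrac14(1-\cos\vartheta),\qquad\vartheta_k=K^{1/2}\theta_k .$$
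Let $\Theta_s=\mathcal B_s$ be the ball of radius $5$ about $0$. The remaining candidates are the zero function.

On a given block, put $U=z_s^T\varepsilon/m$ and $Y=\mathbf 1^T\varepsilon/m$. The estimator $\widehat\vartheta$ minimizes
$$\tfrac12(\vartheta-U)^2+\tfrac12\{\psi(\vartheta)-Y\}^2 .$$
The second derivative $1+\psi'^2+(\psi-Y)\psi''$ always lies in $[1/2,2]$. Hence $|U|/2\le|\widehat\vartheta|\le2|U|\le4$, the parameter constraint is inactive, and Assumption 4 holds. Moreover,
$$Q_s=\frac m2\sum_k\{\vartheta_k^2+\psi^2(\vartheta_k)\}+\text{constant}.$$
Assumption 3 therefore holds with $\theta_s^*=0$ and $M_{s,t}=K\iota_k\iota_k^T$ for $t$ in block $k$.

*Bias of the penalty.* The variable $Z_s=\langle\varepsilon,\widehat\mu_s\rangle-n\pi_{s,n}$ is a sum of $K$ iid block terms
$$m\{U\widehat\vartheta+Y\psi(\widehat\vartheta)\}-p,\qquad p=\frac{1+\psi'^2}{1+\psi'^2+(\psi-Y)\psi''}\bigg|_{\widehat\vartheta}.$$
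Put $R=|U|+|Y|$, so that $ER^j=O(m^{-j/2})$. Each block term is at most $C(1+mR^2)$ in absolute value, so $\operatorname{var}Z_s\le CK$.

Iterating the equation $\widehat\vartheta=U+\{Y-\psi(\widehat\vartheta)\}\psi'(\widehat\vartheta)$ gives
$$\begin{aligned}
\widehat\vartheta&=U+\tfrac14YU+\tfrac1{16}Y^2U-\tfrac1{32}U^3+O(R^4),\\
U\widehat\vartheta+Y\psi(\widehat\vartheta)&=U^2+\tfrac38YU^2+\tfrac18Y^2U^2-\tfrac1{32}U^4+O(R^5),\\
p&=1+\tfrac14Y+\tfrac1{16}Y^2-\tfrac1{32}U^2+O(R^3).
\end{aligned}$$
The required moments are
$$EU^2=EY^2=\frac1m,\quad EYU^2=\frac3{2m^2},\quad EY^2U^2=\frac1{m^2}+O(m^{-3}),\quad EU^4=\frac3{m^2}+O(m^{-3}).$$
All terms of order $1/m$ cancel except the one containing the third moment, and
$$EZ_s=K\Big\{\frac9{16m}+O(m^{-3/2})\Big\}\in\Big[\frac K{2m},\frac Km\Big].$$

*Effect on the weights.* Sums over $s$ now run to $S'$. Orthogonality and $\psi(\widehat\vartheta)\le U^2/2$ give
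$$E\Big\|\sum_s\widehat\mu_s\Big\|^2\le CK(S'+S'^2/m)\le CKS'.$$
Also $m\sum_kU_{sk}^2$ has mean $K$ and variance at most $CK$. For $C_1$ large enough, the Markov and Chebyshev inequalities show that, with probability at least $1/2$,
$$\Big\|\sum_s\widehat\mu_s\Big\|^2\le CKS',\qquad\sum_s(Z_s-EZ_s)^2\le S'\Big(\frac K{4m}\Big)^2,\qquad\min_s\,m\sum_kU_{sk}^2\ge\frac K2 .$$
On this event, $\sum_sZ_s\ge S'K/(4m)$ and $(\sum_sZ_s^2)^{1/2}\le2S'^{1/2}K/m$.

We have
$$n\,\mathrm{NIC}^*(W)-\|y\|^2=\|\widehat\mu(W)\|^2-2\sum_sw_sZ_s .$$
Give weight $x/m$ to each nonlinear model and the rest to the zero function. The right side is then at most $(Cx^2-x/2)\Psi'$, which is at most $-c\Psi'$ for a small constant $x$.

The minimizer therefore satisfies $\sum_s\widehat w_sZ_s\ge c\Psi'$. By the Cauchy–Schwarz inequality, $\sum_s\widehat w_s^2\ge cS'/m^2$. Finally, orthogonality of the $z_s$ gives
$$\|\widehat\mu(\widehat W_n)\|^2\ge\sum_s\widehat w_s^2\,m\sum_k\widehat\vartheta_{sk}^2\ge\frac K8\sum_s\widehat w_s^2\ge c\Psi'\ge c\Psi_n/3 .\qquad∎$$

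### A.6. Proof of Proposition 1

Use the original parameters, and put $a_t(\theta,u)=u^T\nabla^2f_s(X_t,\theta)u$. It suffices to show that $n^{-1}\sum_t\varepsilon_ta_t(\theta,u)\to_p0$ uniformly in $s$, $\theta\in\mathcal B_s$, and unit vectors $u$. We may use the bounded errors of Lemma 1. By (I2), $\|n^{-1}\sum_t|\varepsilon_t|M_{s,t}\|\le C$ with overwhelming probability.

(a) At $\theta_s^*$, apply (I2) with $v=CK_s/n$ and $R=C\tau K_s/n$. By the bound on third derivatives, moving to any other point of $\mathcal B_s$ changes the average by at most $CK_s^{1/2}r_s\|n^{-1}\sum_t|\varepsilon_t|M_{s,t}\|=o_p(1)$.

(b) Write $\varepsilon_t=\varepsilon_t^\flat+\varepsilon_t^\sharp$, where $\varepsilon_t^\flat$ is the centered truncation at a fixed level $B$. Then $E|\varepsilon_t^\sharp|\le2/B$. By (I2), the contribution of $\varepsilon^\sharp$ is at most $C/B$ with overwhelming probability.

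Next clip $a_t$ to $[-B',B']$. For each $(\theta,u)$ this alters at most $Cn/B'$ terms. It therefore changes $n^{-1}\sum_t\varepsilon_t^\flat a_t$ by at most $CB\,\omega(C/B')$.

The clipped terms are bounded, centered, and $CBK^{3/2}$-Lipschitz in $(\theta,u)$. Hoeffding's inequality on a net of $n^{CK}$ points shows that their average tends to zero uniformly, because $K\log n=o(n)$. Let $n\to\infty$, then $B'\to\infty$, and then $B\to\infty$. ∎

## References

Bellec, P. C., and Zhang, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005), "Moment Inequalities for Functions of Independent Random Variables," *The Annals of Probability*, 33, 514–560.

Fathi, M., Goldstein, L., Reinert, G., and Saumard, A. (2022), "Relaxing the Gaussian Assumption in Shrinkage and SURE in High Dimension," *The Annals of Statistics*, 50, 2737–2766.

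Feng, Y., Liu, Q., Yao, Q., and Zhao, G. (2022), "Model Averaging for Nonlinear Regression Models," *Journal of Business & Economic Statistics*, 40, 785–798.

Hansen, B. E. (2007), "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Hansen, N. R., and Sokol, A. (2014), "Degrees of Freedom for Nonlinear Least Squares Estimation," arXiv:1402.2997.

Livshyts, G. V. (2021), "The Smallest Singular Value of Heavy-Tailed Not Necessarily i.i.d. Random Matrices via Random Rounding," *Journal d'Analyse Mathématique*, 145, 257–306.

Mammen, E. (1989), "Asymptotics With Increasing Dimension for Robust Regression With Applications to the Bootstrap," *The Annals of Statistics*, 17, 382–400.

Peng, J. (2025), "Mallows-Type Model Averaging: Non-Asymptotic Analysis and All-Subset Combination," arXiv:2505.02637.

——— (2026), "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

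Portnoy, S. (1985), "Asymptotic Behavior of M Estimators of p Regression Parameters When p²/n Is Large; II. Normal Approximation," *The Annals of Statistics*, 13, 1403–1417.

Rudelson, M., and Vershynin, R. (2015), "Small Ball Probabilities for Linear Images of High-Dimensional Distributions," *International Mathematics Research Notices*, 2015, 9594–9617.

Talagrand, M. (1988), "An Isoperimetric Theorem on the Cube and the Kintchine–Kahane Inequalities," *Proceedings of the American Mathematical Society*, 104, 905–909.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A. B. (2003), "Optimal Rates of Aggregation," in *Learning Theory and Kernel Machines*, Berlin: Springer, pp. 303–313.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

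Yu, D., Li, W., and Zhang, X. (2026), "Optimal Model Averaging for High-Dimensional Models and Scaling Law," arXiv:2612.20667.

Yu, D., Zhang, X., and Liang, H. (2025), "Unified Optimal Model Averaging With a General Loss Function Based on Cross-Validation," *Journal of the American Statistical Association*, doi:10.1080/01621459.2025.2487215.

Zhang, X. (2021), "A New Study on Asymptotic Optimality of Least Squares Model Averaging," *Econometric Theory*, 37, 388–407.

Zhang, X., and Liu, C.-A. (2023), "Model Averaging Prediction by K-Fold Cross-Validation," *Journal of Econometrics*, 235, 280–301.

Zhang, X., Yu, D., Zou, G., and Liang, H. (2016), "Optimal Model Averaging Estimation for Generalized Linear Models and Generalized Linear Mixed-Effects Models," *Journal of the American Statistical Association*, 111, 1775–1790.

Zou, J., Wang, W., Zhang, X., and Zou, G. (2025), "Optimal Model Averaging for Single-Index Models With Divergent Dimensions," *Statistica Sinica*, 35, 1025–1049.
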